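\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}

\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Operator capacity, H\"older regularity and the assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bez--Gauvan--Tsuji proved that the capacity of completely positive operators is locally H\"older continuous, using a theorem of Bennett--Bez--Buschenhenke--Cowling--Flock on geometric programming. We give a short proof from first principles, in which duality for the assignment problem is applied to a truncated rank-one matrix. For operators from $n \times n$ to $m \times m$ matrices the argument yields the explicit exponent $1/\lcm(m,n)$, which is best possible when $m=n$. It also recovers their diameter bound for near-minimisers and, with Farkas' lemma in place of the assignment problem, their regularity theorem for quiver data.
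\end{abstract}

\maketitle

\section{Background and motivation}

A linear operator $\T : \mathbb{C}^{n \times n} \to \mathbb{C}^{m \times m}$ is called \emph{positive} if it preserves positive semidefiniteness. The principal examples are the \emph{completely positive} operators $X \mapsto \sum_k A_kXA_k^*$, with Kraus operators $A_k \in \mathbb{C}^{m \times n}$. The \emph{capacity} of a positive operator is
\[
\capa(\T) := \inf_{X \succ 0} \frac{\det(\T(X))}{\det(X)^{m/n}}.
\]
Gurvits \cite{Gurvits} used this quantity to analyse operator scaling, and Garg--Gurvits--Oliveira--Wigderson \cite{GGOW_GAFA} showed that it encodes the Brascamp--Lieb constants with rational exponents. Throughout, matrices carry the Hilbert--Schmidt norm and $\|\T\|$ is the corresponding operator norm.

Minimising sequences for capacity may leave every compact set, and this is what makes its dependence on $\T$ delicate. A logarithmic modulus of continuity for rational Kraus operators was obtained in \cite[Theorem 4.5]{GGOW_FOCM}. Bez--Gauvan--Tsuji \cite[Theorem 3.4]{BGT} went much further. They found $\alpha = \alpha(n,m) \in (0,1)$ such that every compact set $\mathscr{K}$ of completely positive operators admits an estimate
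\begin{equation} \label{e:BGT}
|\capa(\T) - \capa(\T')| \leq C_{\mathscr{K}} \|\T - \T'\|^\alpha \qquad (\T,\T' \in \mathscr{K}).
\end{equation}

Their proof expands $\det(\T(X))$ in the eigenvalues of $X$. The coefficients are mixed discriminants, and their non-negativity turns the problem into a family of geometric programs. The main input is then a theorem of Bennett--Bez--Buschenhenke--Cowling--Flock \cite[Theorem 1.5]{BBBCF}, which bounds the size of near-minimisers of such programs uniformly in the coefficients. That theorem is proved by first establishing a non-uniform bound and then pigeonholing on the sizes of the coefficients. Another possible route to \eqref{e:BGT} is to show that capacity is continuous and semi-algebraic (see Chindris--Derksen \cite{CD} for semi-algebraicity in the setting of quivers) and to invoke the \L ojasiewicz inequality. This calls on real algebraic geometry and does not identify the exponent.

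The aim of this paper is to prove \eqref{e:BGT} using only the spectral theorem, the arithmetic-geometric mean inequality and a few lines of combinatorics, all of which are included. We obtain the exponent\footnote{On a compact set every smaller exponent works too, so one can have $\alpha<1$ even if $m=n=1$.} $\alpha = 1/L$, where, here and below,
\[
L := \lcm(m,n).
\]
The constant is explicit, and complete positivity may be weakened to positivity.

The idea is as follows. The $m$th root of capacity is an infimum of sums $\sum_{i,j} a_{ij}y_ix_j$, in which $a_{ij} \geq 0$ and $x$, $y$ are positive vectors whose entries have product $1$. If each $y_ix_j$ is allowed to grow by $\delta$, then $x$ and $y$ can be changed so that no $y_ix_j$ exceeds $\delta^{1-L}$. This statement does not involve the coefficients $a_{ij}$, so the problem of uniformity never arises. A perturbation of $\T$ of size $\varepsilon$ now costs $O(\delta + \varepsilon\delta^{1-L})$, and we take $\delta$ of order $\varepsilon^{1/L}$. This final balancing of two errors is taken from \cite{BBBCF, BGT}; the simplification lies in everything that precedes it.

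\begin{overview}
Section \ref{section:assignment} contains the statement about vectors. In Section \ref{section:cap} we apply it to capacity; the whole proof of \eqref{e:BGT} consists of Lemmas \ref{l:Egervary} and \ref{l:truncation}, Section \ref{subsection:bilinear} and the proof of Theorem \ref{t:Holder}. Section \ref{section:quiver} is a supplement on quiver data.
\end{overview}

\section{The assignment problem} \label{section:assignment}

We write $[k] := \{1,\ldots,k\}$, and call a vector \emph{normalised} if its entries are positive and have product $1$.

\subsection{Duality}
We need Egerv\'ary's duality theorem \cite{Egervary} in multiplicative form. The proof below is the standard one by shortest paths (see \cite[Chapters 8 and 17]{SchrijverCO}).

\begin{lemma} \label{l:Egervary}
Let $(c_{ij})$ be an $L \times L$ matrix with positive entries such that $\prod_i c_{i\sigma(i)} \geq 1$ for every permutation $\sigma$ of $[L]$. Then there are normalised $\xi,\eta \in \mathbb{R}^L$ with $\eta_i\xi_j \leq c_{ij}$ for all $i,j$.
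\end{lemma}

\begin{proof}
Permute the columns so that $\prod_i c_{i\sigma(i)}$ is least when $\sigma$ is the identity. Give a step $i \to j$ the weight $c_{ij}/c_{ii}$, and a walk in $[L]$ the product of the weights of its steps. Comparing a cyclic permutation with the identity shows that every cycle has weight at least $1$, so deleting a cycle from a walk does not increase its weight. Hence, among all walks ending at $j$, there is one of least weight $\xi_j > 0$. Appending a step to a walk ending at $i$ gives
\[
\xi_j \leq \xi_i \, c_{ij}/c_{ii}.
\]
These inequalities persist when we normalise $\xi$ by a scalar factor. The numbers $\eta_i := c_{ii}/\xi_i$ then satisfy $\eta_i\xi_j \leq c_{ij}$ and $\prod_i \eta_i = \prod_i c_{ii} \geq 1$. Finally, decrease $\eta_1$ until $\eta$ is normalised.
\end{proof}

\subsection{Truncation}
The next lemma is the key observation.

\begin{lemma} \label{l:truncation}
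Let $x \in \mathbb{R}^n$ and $y \in \mathbb{R}^m$ be normalised, and let $\delta \in (0,1]$. Then there are normalised $x' \in \mathbb{R}^n$ and $y' \in \mathbb{R}^m$ such that
\begin{equation} \label{e:truncation}
y_i'x_j' \leq \min\{y_ix_j + \delta, \, \delta^{1-L}\} \qquad (i \in [m], \ j \in [n]).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $m=n=L$. Let $c_{ij}$ be the right-hand side of \eqref{e:truncation}, so that $c_{ij} \geq \delta$, and consider a product $\prod_i c_{i\sigma(i)}$. If one of its factors equals $\delta^{1-L}$, then the product is at least $\delta^{1-L}\delta^{L-1} = 1$. If none does, then it is at least $\prod_i y_ix_{\sigma(i)} = 1$. So Lemma \ref{l:Egervary} applies.

In general, repeat each $x_j$ exactly $L/n$ times and each $y_i$ exactly $L/m$ times. The first case gives normalised $\xi,\eta \in \mathbb{R}^L$. Let $x_j'$ be the geometric mean of $\xi$ over the copies of $j$, and $y_i'$ that of $\eta$ over the copies of $i$. Then $x'$ and $y'$ are normalised, and $y_i'x_j'$ is a geometric mean of products $\eta_k\xi_l$, each of which obeys the bound in \eqref{e:truncation}.
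\end{proof}

\begin{remark}
The assignment problem has long been used to choose diagonal scalings of a matrix, for instance by Olschowka--Neumaier \cite{ON} and Linial--Samorodnitsky--Wigderson \cite{LSW}. Closer in purpose to Lemma \ref{l:truncation} is the regularisation step of Dadush--Ramachandran \cite[Theorem 4.6 and Corollary 6.11]{DR}, who improve the conditioning of a frame or matrix scaling by shrinking the gaps between its entries. Their bounds involve a condition measure of the input. We have not found Lemma \ref{l:truncation} itself in the literature.
\end{remark}

\section{Capacity} \label{section:cap}

\subsection{Capacity in terms of a bilinear form} \label{subsection:bilinear}

Let $\mathscr{S}_k$ be the set of positive definite matrices in $\mathbb{C}^{k \times k}$ with determinant $1$. For an $m \times m$ matrix $B \succeq 0$ we have the classical formula
\begin{equation} \label{e:AMGM}
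m\det(B)^{1/m} = \inf_{Y \in \mathscr{S}_m} \Tr(YB).
\end{equation}
Indeed, $\Tr(YB) \geq m\det(B)^{1/m}$ by the arithmetic-geometric mean inequality for the eigenvalues of $Y^{1/2}BY^{1/2}$, and equality is approached by $Y = \det(B+sI)^{1/m}(B+sI)^{-1}$ as $s \downarrow 0$. By homogeneity we may take $X \in \mathscr{S}_n$ in the definition of capacity, and so
\begin{equation} \label{e:bilinear}
\kappa(\T) := \capa(\T)^{1/m} = \frac{1}{m} \inf_{X \in \mathscr{S}_n, \, Y \in \mathscr{S}_m} \Tr(Y\T(X))
\end{equation}
for every positive operator $\T$.

Given $X \in \mathscr{S}_n$ and $Y \in \mathscr{S}_m$, take spectral decompositions $X = \sum_j x_jP_j$ and $Y = \sum_i y_iQ_i$ into rank-one orthogonal projections. Then $x$ and $y$ are normalised, and
\begin{equation} \label{e:sum}
\Tr(Y\T(X)) = \sum_{i,j} a_{ij}y_ix_j, \qquad a_{ij} := \Tr(Q_i\T(P_j)).
\end{equation}
Positivity of $\T$ and the Cauchy--Schwarz inequality give $0 \leq a_{ij} \leq \|\T\|$. In particular, testing on identity matrices shows that
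\begin{equation} \label{e:trivial}
0 \leq \kappa(\T) \leq n\|\T\|.
\end{equation}

\begin{proposition} \label{p:main}
Let $\T$ be positive, $X \in \mathscr{S}_n$, $Y \in \mathscr{S}_m$ and $\delta \in (0,1]$. Then there are $X' \in \mathscr{S}_n$ and $Y' \in \mathscr{S}_m$ such that
\[
\Tr(Y'\T(X')) \leq \Tr(Y\T(X)) + mn\|\T\|\delta
\]
and whose largest eigenvalues satisfy $\lambda_{\max}(X')\lambda_{\max}(Y') \leq \delta^{1-L}$.
\end{proposition}

\begin{proof}
With $x'$ and $y'$ from Lemma \ref{l:truncation}, put $X' := \sum_j x_j'P_j$ and $Y' := \sum_i y_i'Q_i$. The coefficients $a_{ij}$ in \eqref{e:sum} are unchanged, so the two claims follow from the two bounds in \eqref{e:truncation}.
\end{proof}

\begin{remark}
Passing from an operator to a non-negative matrix by diagonalising on both sides is a known device, used to prove lower bounds for capacity in \cite{GGOW_FOCM} and by Kwok--Lau--Lee--Ramachandran \cite{KLLR}. The reduction from rectangular to square matrices by repeating rows and columns is also familiar in that context.
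\end{remark}

\subsection{Near-minimisers and regularity}

The two theorems below are deduced from Proposition \ref{p:main} independently of one another.

\subsubsection{The diameter bound}
The first is \cite[Theorem 3.3]{BGT} with explicit constants.

\begin{theorem} \label{t:nearmin}
For every positive $\T$ and $\delta \in (0,\frac12]$, there is $X' \in \mathscr{S}_n$ such that
\[
\det(\T(X')) \leq \capa(\T) + m(3n)^m\|\T\|^m\delta \quad \text{and} \quad \max\{\|X'\|,\|(X')^{-1}\|\} \leq \delta^{-nL}.
\]
\end{theorem}

\begin{proof}
We may assume that $R := \|\T\| > 0$. Choose $X$ and $Y$ in \eqref{e:bilinear} with $\Tr(Y\T(X)) \leq m\kappa(\T) + mnR\delta$, and apply Proposition \ref{p:main}. By \eqref{e:AMGM}, \eqref{e:trivial} and the mean value theorem,
\[
\det(\T(X')) \leq (\kappa(\T) + 2nR\delta)^m \leq \capa(\T) + m(3nR)^m\delta.
\]
Since $\lambda_{\max}(Y') \geq 1$, the eigenvalues of $X'$ are at most $\delta^{1-L}$. Their product is $1$, so they are at least $\delta^{(n-1)(L-1)}$. Both norms are therefore at most $\sqrt{n}\,\delta^{-n(L-1)} \leq \delta^{-nL}$.
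\end{proof}

\begin{remark}
For $m=n$ and Kraus operators with entries in $\mathbb{Z}[i]$, a diameter bound with exponent polynomial in $n$ was proved by Allen-Zhu--Garg--Li--Oliveira--Wigderson \cite[Theorem 6.1]{AGLOW} by means of a gradient flow.
\end{remark}

\subsubsection{The H\"older estimate}
Compact sets are bounded, so the following theorem contains \eqref{e:BGT}.

\begin{theorem} \label{t:Holder}
Let $R>0$, and let $\T,\T' : \mathbb{C}^{n \times n} \to \mathbb{C}^{m \times m}$ be positive operators of norm at most $R$. Then
\begin{equation} \label{e:root}
|\capa(\T)^{1/m} - \capa(\T')^{1/m}| \leq 2nR^{1-1/L}\|\T-\T'\|^{1/L}
\end{equation}
and
\begin{equation} \label{e:Holder}
|\capa(\T) - \capa(\T')| \leq 2mn^mR^{m-1/L}\|\T-\T'\|^{1/L}.
\end{equation}
\end{theorem}

\begin{proof}
Assume $\T \neq \T'$ and define $\delta>0$ by $\|\T-\T'\| = R\delta^L$, so that \eqref{e:root} reads $|\kappa(\T) - \kappa(\T')| \leq 2nR\delta$. By \eqref{e:trivial} we may suppose that $\delta \leq 1$. For any $X \in \mathscr{S}_n$ and $Y \in \mathscr{S}_m$, the matrices given by Proposition \ref{p:main} satisfy $\|X'\|\|Y'\| \leq mn\delta^{1-L}$, and hence
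\begin{align*}
m\kappa(\T') \leq \Tr(Y'\T'(X')) & \leq \Tr(Y'\T(X')) + R\delta^L\|X'\|\|Y'\| \\
& \leq \Tr(Y\T(X)) + 2mnR\delta.
\end{align*}
Taking the infimum over $X$ and $Y$ gives $\kappa(\T') \leq \kappa(\T) + 2nR\delta$, and \eqref{e:root} follows by symmetry. For \eqref{e:Holder}, use \eqref{e:trivial} and the fact that $t \mapsto t^m$ has Lipschitz constant $m(nR)^{m-1}$ on $[0,nR]$.
\end{proof}

\subsubsection{Sharpness of the exponent}

\begin{proposition} \label{p:sharp}
On the set of completely positive operators, $\capa^{1/m}$ is not locally H\"older continuous with any exponent greater than $1/L$. When $m=n$, the same is true of $\capa$.
\end{proposition}

\begin{proof}
We use operators of the form $X \mapsto \diag(\sum_j a_{ij}X_{jj})_{i \in [m]}$ with $a_{ij} \geq 0$. These are completely positive, with multiples of matrix units as Kraus operators. Recall Hadamard's inequality $\prod_j X_{jj} \geq \det(X)$ for $X \succ 0$.

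For the first claim, let $g := \gcd(m,n)$, choose $p \in [m]$ with $pn \equiv g \pmod m$, and set $q := n - (pn-g)/m$. Then $q \in [n]$ and $p/m + q/n = 1 + 1/L$. Define $\T_\varepsilon$ by taking $a_{ij} = \varepsilon$ if $i \leq p$ and $j \leq q$, and $a_{ij} = 1$ otherwise. If $X$ is diagonal, with its first $q$ entries equal to $t$ and the others equal to $1$, then
\[
\frac{\det(\T_0(X))}{\det(X)^{m/n}} = O(t^{m-p-qm/n}) = O(t^{-m/L}) \qquad (t \to \infty),
\]
so $\kappa(\T_0) = 0$. On the other hand, for $X \in \mathscr{S}_n$ and $Y \in \mathscr{S}_m$, the number $\Tr(Y\T_\varepsilon(X))$ dominates every entry of the matrix $(a_{ij}Y_{ii}X_{jj})$. Enlarge this matrix to size $L \times L$ by repeating each row $L/m$ times and each column $L/n$ times consecutively. As $pL/m + qL/n = L+1$, the antidiagonal meets the block carrying the factor $\varepsilon$ exactly once. By Hadamard's inequality the product along the antidiagonal is at least $\varepsilon$. Thus $m\kappa(\T_\varepsilon) \geq \varepsilon^{1/L}$, whereas $\|\T_\varepsilon - \T_0\| = O(\varepsilon)$.

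For the second claim, take instead
\[
\T_\varepsilon(X) := \diag(X_{11}+X_{22},\ldots,X_{n-1,n-1}+X_{nn},X_{nn}+\varepsilon X_{11}) \qquad (\varepsilon>0).
\]
Superadditivity of the geometric mean and Hadamard's inequality give $\det(\T_\varepsilon(X)) \geq (1+\varepsilon^{1/n})^n\det(X)$, with equality for $X = \diag(\varepsilon^{j/n})_{j \in [n]}$. Hence $\capa(\T_\varepsilon) = (1+\varepsilon^{1/n})^n$. So $\capa(\T_{2\varepsilon}) - \capa(\T_\varepsilon) \geq (2^{1/n}-1)\varepsilon^{1/n}$, whereas $\|\T_{2\varepsilon} - \T_\varepsilon\| = \varepsilon$.
\end{proof}

We do not claim that the exponent in \eqref{e:Holder} is optimal when $m \neq n$.

\section{Quiver data} \label{section:quiver}

\subsection{Geometric programming}
Irrational exponents cannot be handled by repeating rows and columns, but the truncation still works. Fix a finite family $(u_j)_{j \in J}$ in $\mathbb{R}^k$, and for $d \in [0,\infty)^J$ put
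\[
\Psi(d) := \inf_{y \in \mathbb{R}^k} \sum_{j \in J} d_je^{\langle u_j,y \rangle}.
\]
Let $\Pi$ be the polytope of probability vectors $p$ on $J$ with $\sum_j p_ju_j = 0$. Let $\beta$ be the least nonzero coordinate of any vertex of $\Pi$, with $\beta := 1$ if $\Pi$ is empty. In place of Lemma \ref{l:Egervary} we use Farkas' lemma \cite[Section 7.3]{SchrijverLP}: the system $\langle u_j,z \rangle \leq b_j$ $(j \in J)$ has a solution $z \in \mathbb{R}^k$ if and only if $\sum_j p_jb_j \geq 0$ for all $p \in \Pi$. It suffices to check this condition at the vertices. This leads to an explicit form of \cite[Theorem 4.5]{BBBCF}.

\begin{proposition} \label{p:GP}
If $R>0$ and $d,d' \in [0,R]^J$, then
\[
|\Psi(d) - \Psi(d')| \leq 2\,\#(J)\,R^{1-\beta}\|d-d'\|_\infty^\beta.
\]
\end{proposition}

\begin{proof}
Assume $d \neq d'$ and write $\|d-d'\|_\infty = R\delta^{1/\beta}$ with $\delta \in (0,1]$. Given $y \in \mathbb{R}^k$, set
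\[
c_j := \min\{e^{\langle u_j,y \rangle} + \delta, \, \delta^{1-1/\beta}\} \geq \delta.
\]
Let $p$ be a vertex of $\Pi$. If $c_i = \delta^{1-1/\beta}$ for some $i$ with $p_i>0$, then $\prod_j c_j^{p_j} \geq \delta^{1-p_i/\beta} \geq 1$. Otherwise $\prod_j c_j^{p_j} \geq \prod_j e^{p_j\langle u_j,y \rangle} = 1$. By Farkas' lemma there is $z$ with $e^{\langle u_j,z \rangle} \leq c_j$ for all $j$. Therefore
\[
\Psi(d') \leq \sum_{j \in J} (d_j + R\delta^{1/\beta})c_j \leq \sum_{j \in J} d_je^{\langle u_j,y \rangle} + 2\,\#(J)R\delta.
\]
Now take the infimum over $y$, and then exchange $d$ and $d'$.
\end{proof}

\subsection{Regularity of quiver capacity}
Fix exponents $\theta_1,\ldots,\theta_\ell \geq 0$ and finite sets of arrows $\mathcal{A}_{hi}$, where $h \in [\ell']$ and $i \in [\ell]$. Let $\boldsymbol{V}$ assign a matrix $V_a \in \mathbb{R}^{n_i \times m_h}$ to each $a \in \mathcal{A}_{hi}$. Its capacity in the sense of Chindris--Derksen (see \cite{CD}) is
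\[
\capa_{\mathcal{Q}}(\boldsymbol{V},\boldsymbol{\theta}) := \inf_{A_1,\ldots,A_\ell \succ 0} \frac{\prod_{h} \det\big(\sum_{i} \theta_i \sum_{a \in \mathcal{A}_{hi}} V_a^*A_iV_a\big)}{\prod_i \det(A_i)^{\theta_i}},
\]
where $A_i \in \mathbb{R}^{n_i \times n_i}$. We recover \cite[Theorem 3.6]{BGT} by following the reduction indicated there.

\begin{theorem}
For fixed $\boldsymbol{\theta}$, the function $\capa_{\mathcal{Q}}(\,\cdot\,,\boldsymbol{\theta})$ is H\"older continuous on bounded sets.
\end{theorem}

\begin{proof}
Write $A_i = \sum_s e^{y_{is}}w_{is}w_{is}^*$, where $(w_{is})_s$ is an orthonormal basis of $\mathbb{R}^{n_i}$. Each matrix in the numerator is a sum of terms $\theta_ie^{y_{is}}(V_a^*w_{is})(V_a^*w_{is})^*$. By the Cauchy--Binet formula the quotient therefore has the form $\sum_{j \in J} d_j(\boldsymbol{V},w)e^{\langle u_j,y \rangle}$, where the finite family $(u_j)$ does not depend on $(\boldsymbol{V},w)$ and each $d_j$ is a non-negative polynomial in $(\boldsymbol{V},w)$. Hence
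\[
\capa_{\mathcal{Q}}(\boldsymbol{V},\boldsymbol{\theta}) = \inf_w \Psi(d(\boldsymbol{V},w)).
\]
For $\boldsymbol{V}$ in a bounded set, the $d_j$ are bounded and Lipschitz in $\boldsymbol{V}$, uniformly in $w$. So Proposition \ref{p:GP} gives a H\"older estimate which is uniform in $w$, and it passes to the infimum.
\end{proof}

\end{document}
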